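\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\T}{\top}

\begin{document}
\title{A short proof of the large-sample theory of full semiparametric
likelihood for non-ignorable missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Li and Qin introduced an empirical likelihood for non-ignorable missing
data with a logistic propensity score and a parametric model for the observed
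responses. Their main results are asymptotic normality of the estimators, a
chisquare limit for the likelihood ratio, and semiparametric efficiency. We
derive all three from one finite-sample identity. After the weights are
rescaled, the profile log-likelihood is a parametric log-likelihood plus Owen's
empirical log-likelihood ratio for the mean of a bounded scalar. Normality then
follows from the delta method, the chisquare limit from a projection, and
efficiency from a single covariance calculation. The argument also shows that
the chisquare limit loses one degree of freedom when the missingness indicator
is independent of the covariates. We state the domination conditions that the
original Taylor expansions use implicitly, and show by example that the theorem
is false without some such condition.
\end{abstract}

\section{Introduction}

In surveys and medical studies, whether a response is recorded often depends on
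its value. Such missingness is called non-ignorable. Let $Y$ be the response,
$\bX$ a fully observed covariate vector, and $D$ the indicator that $Y$ is
observed. Since the respondents no longer represent the nonrespondents, even
given $\bX$, inference needs a model that links the two groups.

\citet{Riddles2016} model the propensity score $\pr(D=1|\bx,y)$ and the
respondents' density $\pr(y|\bx,D=1)$ parametrically. Under the same
assumptions, \citet{LLQ}, henceforth LLQ, observed that the covariate
distributions of the two groups satisfy a density ratio model (DRM). They
treated its baseline by the empirical likelihood (EL) of \citet{Owen1988}.
Their Theorem~1 gives the limiting distributions of the maximum likelihood
estimator (MLE) and of the likelihood ratio. Their Theorems~2 and~3 add the
response mean and semiparametric efficiency. (We refer throughout to the 2019
arXiv version.) The proofs expand a Lagrangian jointly in the parameter and the
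multiplier, invert an indefinite block matrix, and verify six families of score
identities.

Several ingredients of a shorter proof are in the literature. The change of
parameters between a DRM and a logistic model goes back to \citet{Anderson1972}
and \citet{Prentice1979}; see also \citet{Qin1997}, and \citet{Breslow2000} for
efficiency. The fact that the DRM-based EL has the same maximizer as a logistic
likelihood underlies the dual EL of \citet{Keziou2008} and \citet{Cai2017}. The
dual likelihood ratio, however, is a different statistic from that of LLQ. For
missing data, \citet{Li2023} use the induced logistic model for $D$ given
$\bX$. Closest to our setting, \citet{Cheng2026} apply parametric theory to the
conditional likelihood $L$ below in order to construct a goodness-of-fit test.
The efficiency of averages of fitted conditional means is familiar from work on
full imputation, such as \citet{Muller2009}.

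In this paper, we apply the classical change of parameters to the whole profile
likelihood, and not only to its maximizer. This simplifies the theory in three
ways.
\begin{enumerate}
\item The estimators of LLQ are explicit functions of a parametric MLE and the
empirical distribution. Their limits are obtained without a Lagrange multiplier
or a block inversion.
\item The likelihood ratio is exactly a parametric likelihood ratio, plus a
scalar EL ratio, minus a binomial likelihood ratio. Its degrees of freedom are
found by counting.
\item The new parameters are unconstrained, so one calculation proves the
efficiency of all the estimators. The compact support assumed in LLQ's
efficiency proof is not needed.
\end{enumerate}
No result of LLQ is used. Beyond the basic limit theorems of probability, the
proofs cite only the convolution theorem and Le Cam's third lemma, and these
only for efficiency.

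Our statements differ from the printed ones in two respects. First, the limit of
the likelihood ratio has to be corrected in one degenerate case. Second, LLQ's
proof concerns a local maximizer and takes the validity of its Taylor expansions
for granted; we make the localization and the required domination explicit.
Section~4 shows that the printed Theorem~1 is false both in the degenerate case
and in the absence of domination.

Section~2 describes the model and its two parametrizations. Section~3 states
the identity and the three theorems. The counterexamples are in Section~4, and
Section~5 is a brief discussion. The conditions and proofs are collected in the
appendices.

\section{Model and its reparametrization}

\subsection{Model set-up}

We observe independent copies $z_i=(\bx_i,d_i,d_iy_i)$, $i=1,\ldots,n$, of
$Z=(\bX,D,DY)$, and write $n_1=\sum_i d_i$. The model is
\begin{equation}\label{model}
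\frac{\pr(D=0|\bx,y)}{\pr(D=1|\bx,y)}=\exp(\alpha^*+\bx^\T\beta+\gamma y),
\qquad \pr(y|\bx,D=1)=f(y|\bx,\xi),
\end{equation}
with the covariate distribution unspecified. Let $\eta=\pr(D=1)$,
$\logit(\eta)=\log\{\eta/(1-\eta)\}$ and $\bfe_1=(1,0,\ldots,0)^\T$. We use two
parameter vectors of dimension $d_\theta$, which differ only in the intercept:
\begin{equation}\label{shift}
\phi=(\alpha^*,\beta^\T,\gamma,\xi^\T)^\T,\qquad
\theta=(\alpha,\beta^\T,\gamma,\xi^\T)^\T=\phi+\logit(\eta)\,\bfe_1 .
\end{equation}
Put
\[
c(\bx,\gamma,\xi)=\log\int e^{\gamma y}f(y|\bx,\xi)\,dy,\qquad
t(\bx,\theta)=\alpha+\bx^\T\beta+c(\bx,\gamma,\xi).
\]
By \eqref{model},
$\pr(y,D=0|\bx)=\exp(\alpha^*+\bx^\T\beta+\gamma y)\,\pr(y,D=1|\bx)$.
Integration over $y$ gives
\begin{equation}\label{pi}
\pi(\bx,\phi):=\pr(D=0|\bx)=\frac{e^{t(\bx,\phi)}}{1+e^{t(\bx,\phi)}}
=\frac{(1-\eta)e^{t(\bx,\theta)}}{\eta+(1-\eta)e^{t(\bx,\theta)}} .
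\end{equation}
If $F$ is the distribution of $\bX$ given $D=1$, then by Bayes' formula its
distribution given $D=0$ is $e^{t(\bx,\theta)}dF$. LLQ index the model by
$(\eta,\theta,F)$, subject to $\int dF=\int e^{t(\bx,\theta)}dF=1$.

\subsection{Removing the constraint}

The marginal distribution of $\bX$ is
$dG=\{\eta+(1-\eta)e^{t(\bx,\theta)}\}dF$. By \eqref{pi},
\begin{equation}\label{FG}
\{1-\pi(\bx,\phi)\}\,dG=\eta\,dF,\qquad
\pi(\bx,\phi)\,dG=(1-\eta)e^{t(\bx,\theta)}dF .
\end{equation}
The two constraints on $F$ are therefore equivalent to
\begin{equation}\label{constraint}
\int dG=1,\qquad \int\pi(\bx,\phi)\,dG=1-\eta .
\end{equation}
The second equation only expresses $\eta$ in terms of $(\phi,G)$. Thus the same
model is indexed by $\phi$ and an arbitrary distribution $G$. The law of $Z$ is
the product of $G$ and the conditional density
\[
q(z,\phi)=\big[\{1-\pi(\bx,\phi)\}f(y|\bx,\xi)\big]^{d}\,\pi(\bx,\phi)^{1-d}.
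\]
We write $L(\phi)=\sum_{i=1}^n\log q(z_i,\phi)$.

\section{Semiparametric empirical likelihood inference}

\subsection{Empirical likelihood}

The profile log-likelihood of LLQ is
$\ell(\eta,\theta)=\ell_1(\eta)+\ell_2(\theta)$, where
\begin{align*}
\ell_1(\eta)&=n_1\log\eta+(n-n_1)\log(1-\eta),\\
\ell_2(\theta)&=\sum_{i=1}^n\{d_i\log f(y_i|\bx_i,\xi)+(1-d_i)t(\bx_i,\theta)\}
+\sup_p\sum_{i=1}^n\log(np_i).
\end{align*}
The supremum is over $p_i>0$ with
$\sum_ip_i=\sum_ip_ie^{t(\bx_i,\theta)}=1$, and an empty supremum is $-\infty$.
Define
\[
W(\phi,\eta)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\
\sum_{i=1}^nw_i\pi(\bx_i,\phi)=1-\eta\Big\}.
\]
This is Owen's EL ratio statistic for the mean of $\pi(\bX,\phi)$.

\begin{proposition}\label{identity}
Whenever $\phi$, $\theta$ and $\eta\in(0,1)$ are related by \eqref{shift},
\[
\ell(\eta,\theta)=L(\phi)-\tfrac12W(\phi,\eta).
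\]
\end{proposition}

\begin{corollary}\label{mle}
Suppose that $L$ has a unique maximizer $\hat\phi$ over a set $\Phi$, and that
$\hat\phi$ is an interior point. Then the unique maximizer of $\ell$ over the
pairs $(\eta,\theta)$ with $\phi\in\Phi$ is
\begin{equation}\label{hat}
\hat\eta=\frac{n_1}{n}=\frac1n\sum_{i=1}^n\{1-\pi(\bx_i,\hat\phi)\},\qquad
\hat\theta=\hat\phi+\logit(\hat\eta)\,\bfe_1 .
\end{equation}
Moreover $\ell(\hat\eta,\hat\theta)=L(\hat\phi)$, and the MLE of $G$ is the
empirical distribution of the $\bx_i$.
\end{corollary}

\subsection{Estimation of the underlying parameters}

A subscript $0$ marks a true value, $\nabla$ is the gradient in the full
parameter vector, and $B^{\otimes2}=BB^\T$. Let $\pi(\bx)=\pi(\bx,\phi_0)$ and
\begin{equation}\label{V}
V=\e\big[\pi(\bX)\{1-\pi(\bX)\}\{\nabla t(\bX,\theta_0)\}^{\otimes2}\big]
+\e\big[D\{\nabla\log f(Y|\bX,\xi_0)\}^{\otimes2}\big].
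\end{equation}
This is the matrix used in LLQ's proofs; their displayed definition omits the
logarithm. The likelihood ratio is
$R(\theta)=2\{\ell_2(\hat\theta)-\ell_2(\theta)\}$.

\begin{theorem}\label{main}
Assume model \eqref{model} and Conditions C1--C3 in Appendix~1. For every
sufficiently small $\delta>0$, with probability tending to one, $\ell_2$ has a
unique maximizer $\hat\theta$ on $\|\theta-\theta_0\|\le\delta$. As
$n\to\infty$, the following limits hold in distribution.
\begin{enumerate}
\item[(1)] $\sqrt n(\hat\theta-\theta_0)\to
N\big(0,\;V^{-1}-\{\eta_0(1-\eta_0)\}^{-1}\bfe_1\bfe_1^\T\big)$.
\item[(2)] $R(\theta_0)\to\chi^2_{d_\theta}$, unless $\pi(\bX)$ is almost
surely constant, in which case $R(\theta_0)\to\chi^2_{d_\theta-1}$.
\end{enumerate}
\end{theorem}

With probability tending to one, $\hat\theta$ is also the maximizer over the
ball of radius $n^{-1/3}$. That is the estimator supplied by Lemma~1 of
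\citet{Qin1994}, on whose argument LLQ rely. It likewise coincides with the
global maximizer whenever the latter is consistent, so all our results then
apply to the global maximizer.

Identifiability matters only for this consistency, which Corollary~\ref{mle}
reduces to the same question for $L$. For instance, suppose that $\phi$ is
identifiable and ranges over a compact neighbourhood of $\phi_0$ on which
$\log\{q(z,\phi)/q(z,\phi_0)\}$ is continuous and bounded above by an
integrable function. Then the global maximizer of $L$ is consistent by Wald's
theorem \citep[Theorem~5.14]{vdV1998}.

\subsection{Estimation of the response mean}

The response mean is $\mu=\int K(\bx,\phi)\,dG$, where
\[
K(\bx,\phi)=\e(Y|\bX=\bx)=\{1-\pi(\bx,\phi)\}
\int y\,\{1+e^{\alpha^*+\bx^\T\beta+\gamma y}\}f(y|\bx,\xi)\,dy .
\]
By Corollary~\ref{mle}, its MLE is $\hat\mu=n^{-1}\sum_iK(\bx_i,\hat\phi)$.
Since $\eta e^{\alpha^*}=(1-\eta)e^\alpha$, the function $K(\bx,\phi)$ is the
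one that LLQ denote by $K(\bx;\theta,\eta)$, and $\hat\mu$ is their estimator.
Gradients in $\phi$ agree with gradients in $\theta$ at fixed $\eta$.

\begin{theorem}\label{mean}
Assume model \eqref{model} and Conditions C1--C4, and let
$A=\e\{\nabla K(\bX,\phi_0)\}$. Then
$\sqrt n(\hat\mu-\mu_0)\to N(0,\sigma^2)$ in distribution, with
$\sigma^2=\var\{K(\bX,\phi_0)\}+A^\T V^{-1}A$.
\end{theorem}

\subsection{Semiparametric efficiency}

\begin{theorem}\label{efficient}
Assume model \eqref{model} and Conditions C1--C4. The estimator
$(\hat\theta,\hat\eta,\hat\mu)$ is regular, and its joint asymptotic variance is
the semiparametric efficiency bound. For $(\hat\theta,\hat\eta)$ alone,
Conditions C1--C3 suffice.
\end{theorem}

\section{Two examples}

LLQ state the limit $\chi^2_{d_\theta}$ under identifiability and their
Conditions A1--A4, which are recalled in Appendix~1. Both examples below
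satisfy those hypotheses. In both, $X$ is uniform on $(0,1)$ and $d_\theta=4$.
Neither is used in the proofs.

\begin{example}\label{ex1}
Let $f(\cdot|x,\xi)$ be the $N(x^2+\xi,1)$ density and let $\phi_0=0$, so that
the data are missing completely at random. Here
$c=\gamma(x^2+\xi)+\gamma^2/2$, so $\theta$ is identifiable. At the truth,
$\nabla t=(1,x,x^2,0)^\T$ and $\nabla\log f=(0,0,0,y-x^2)^\T$, so $V$ is
nonsingular. Conditions A1--A4 and C1--C3 all hold. The local maximizer is
global, because $L$ is concave in the coordinates
$(\alpha^*+\gamma\xi+\gamma^2/2,\beta,\gamma,\xi)$. Since $\pi(X)=1/2$,
Theorem~\ref{main} shows that the limit of $R(\theta_0)$ is $\chi^2_3$, not
$\chi^2_4$.
\end{example}

This is an instance of the irregularity of a DRM whose two distributions
coincide \citep{Zou2002,Keziou2008}. The covariance matrix in
Theorem~\ref{main}(1), which LLQ's proof inverts, is then singular.

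\begin{example}\label{ex2}
Let $\phi_0=(0,1,0,0)^\T$, so that $\pi(X)$ is not constant. For
$|\gamma|,|\xi|\le1/2$, let $f(\cdot|x,\xi)$ be the density of the mixture
\[
(1-\xi^2e^{-1/x})\,N(x^2+\xi,\,1)+\xi^2e^{-1/x}\,N(\xi/x,\,e^{-2/x^2}).
\]
Then
\[
e^{c}=(1-\xi^2e^{-1/x})\,e^{\gamma(x^2+\xi)+\gamma^2/2}
+\xi^2\exp\{-(1-\gamma\xi)/x+\gamma^2e^{-2/x^2}/2\}.
\]
Each $\xi$-derivative of this function is uniformly bounded, which gives A4.
Conditions A1 and A2 are clear. The gradients at the truth are those of
Example~\ref{ex1}, which gives A3. As $x\to0$, the mixture tends to $N(\xi,1)$
and $c=\gamma(x^2+\xi)+\gamma^2/2+o(x^2)$, so $\theta$ is identifiable.

Let $j$ be the respondent with the smallest covariate, so that
$x_j=O_p(n^{-1})$. Obtain $\theta'$ from $\theta_0$ by changing its last
coordinate to $\xi'=x_jy_j=O_p(n^{-1})$. Because $\gamma_0=0$, we have
$t(x,\theta')=t(x,\theta_0)$, and hence
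\[
\ell_2(\theta')=\ell_2(\theta_0)
+\sum_{i:\,d_i=1}\log\{f(y_i|x_i,\xi')/f(y_i|x_i,0)\}.
\]
For $i\ne j$, keep only the first mixture component. The $i$th term is then at
least $\log(1-\xi'^2)+\xi'(y_i-x_i^2)-\xi'^2/2$, and these bounds sum to
$o_p(1)$. For $i=j$, keep only the second component. That term is at least
$x_j^{-2}-x_j^{-1}+2\log|x_jy_j|$, which tends to infinity in probability. Thus
$R(\theta_0)\to\infty$ in probability, whether $\ell_2$ is maximized globally,
over a fixed ball, or over a ball of radius $n^{-1/3}$.
\end{example}

\section{Discussion}

Proposition~\ref{identity} uses only the presence of a free intercept in
$t(\bx,\theta)$. The proofs are therefore unchanged if some covariates, such as
instruments, are left out of the propensity score, or if $\bx$ is replaced there
by known functions of $\bx$. They also show where the negative term in
Theorem~\ref{main}(1) comes from. The estimator $\hat\phi$ has the ordinary
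asymptotic variance $V^{-1}$, and the extra term arises from adding
$\logit(\hat\eta)$ to its intercept.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Regularity conditions}

A function of the data and a parameter is called \emph{dominated} if, on some
neighbourhood of the true parameter, its norm is bounded by an integrable
function of the data.
\begin{enumerate}
\item[(C1)] On a neighbourhood of $(\gamma_0,\xi_0)$, the functions
$\log f(y|\bx,\xi)$ and $c(\bx,\gamma,\xi)$ are finite and twice continuously
differentiable in the parameters. The identity $\int f(y|\bx,\xi)dy=1$ may be
differentiated twice under the integral sign at $\xi_0$.
\item[(C2)] The matrix $V$ in \eqref{V} is finite and nonsingular.
\item[(C3)] The Hessian $\nabla^2\log q(z,\phi)$ is dominated.
\item[(C4)] The function $K(\bx,\phi)$ is continuously differentiable near
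$\phi_0$, its gradient is dominated, and $\e\{K(\bX,\phi_0)^2\}<\infty$.
\end{enumerate}

LLQ assume three derivatives of $\log f$ (A1), finiteness of $c$ (A2), and C2
(A3). Their A4 bounds the norms of $\int e^{\gamma y}\nabla_\xi^jf\,dy$,
$j=1,2,3$, by an integrable function of $\bx$, near $(\gamma_0,\xi_0)$ and near
$(0,\xi_0)$. Its stated purpose is to justify a second-order Taylor
approximation of the likelihood. Example~\ref{ex2} shows that it does not, and
C3 takes its place. Condition C3 is weaker than the usual requirement of a
dominated third derivative and an integrable Hessian at the truth, which
\citet{Cheng2026} impose on this same likelihood. The interchange in C1 is used
in LLQ's Lemma~1. Condition C4 makes $\sigma^2$ finite and justifies their
first-order expansion of $\hat\mu$.

\section*{Appendix 2: Proofs of Proposition 1 and Corollary 1}

Substitute $w_i=p_i\{\eta+(1-\eta)e^{t(\bx_i,\theta)}\}$. This is the map from
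$F$ to $G$ of Section~2.2, applied to point masses. By \eqref{constraint}, it
carries the feasible set for $\ell_2$ bijectively onto the feasible set for $W$.
By \eqref{FG},
\[
\{\eta\,p_if(y_i|\bx_i,\xi)\}^{d_i}
\{(1-\eta)e^{t(\bx_i,\theta)}p_i\}^{1-d_i}=w_i\,q(z_i,\phi).
\]
Multiply by $n$, sum the logarithms, and take the supremum over the weights.
This proves the proposition.

By the inequality of arithmetic and geometric means, $W\ge0$, with equality
exactly when the weights $w_i=1/n$ are feasible. So for $\phi\in\Phi$,
\[
\ell(\eta,\theta)\le L(\phi)\le L(\hat\phi),
\]
with equality throughout exactly when $\phi=\hat\phi$ and
$1-\eta=n^{-1}\sum_i\pi(\bx_i,\hat\phi)$. The optimal weights are then $1/n$.
Finally, the score equation for the intercept,
$\sum_i\{1-d_i-\pi(\bx_i,\hat\phi)\}=0$, shows that this value of $\eta$ is
$n_1/n$. This proves the corollary. \qed

\section*{Appendix 3: Preparation for proving Theorems 1--3}

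\subsection*{The parametric expansion}

Write $\nu_n(g)=n^{-1/2}\sum_ig(z_i)$ for a function $g$ with mean zero. If
$h(z,u)$ is continuous in $u$ near $u_0$ and dominated, then the law of large
numbers gives, for each small $\delta$,
\begin{equation}\label{lln}
\sup_{\|u-u_0\|\le\delta}\Big\|\frac1n\sum_{i=1}^nh(z_i,u)-\e h(Z,u_0)\Big\|
\le\e\sup_{\|u-u_0\|\le\delta}\|h(Z,u)-h(Z,u_0)\|+o_p(1).
\end{equation}
The expectation on the right tends to zero with $\delta$, by dominated
convergence. The next lemma is the textbook expansion of a parametric
likelihood; we include its proof for completeness.

\begin{lemma}\label{classical}
Let $m(z,u)$ be twice continuously differentiable in $u$ near $u_0$, with a
dominated Hessian. Suppose that $s=\nabla m(Z,u_0)$ has mean zero and that
$J=\e(s^{\otimes2})=-\e\{\nabla^2m(Z,u_0)\}$ is nonsingular. Put
$M(u)=\sum_i\{m(z_i,u)-m(z_i,u_0)\}$.
\begin{enumerate}
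\item[(a)] If $a_n=O_p(1)$, then
$M(u_0+a_n/\sqrt n)=a_n^\T\nu_n(s)-\frac12a_n^\T Ja_n+o_p(1)$.
\item[(b)] On every sufficiently small closed ball about $u_0$, with
probability tending to one, $M$ has a unique maximizer $\hat u$, which is an
interior point. It satisfies
\[
\sqrt n(\hat u-u_0)=J^{-1}\nu_n(s)+o_p(1),\qquad
2M(\hat u)=\nu_n(s)^\T J^{-1}\nu_n(s)+o_p(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{lln}, $n^{-1}\nabla^2M=-J+o_p(1)$ uniformly on shrinking
neighbourhoods of $u_0$, and Taylor's formula gives (a). Let $\rho>0$ be the
smallest eigenvalue of $J$. By \eqref{lln} again, on a small fixed ball we have
$\nabla^2M\le-\frac12n\rho I$ with probability tending to one. On this event $M$
is strictly concave, and its unique maximizer satisfies
\[
0\le M(\hat u)\le\sqrt n\,\|\nu_n(s)\|\,\|\hat u-u_0\|
-\tfrac14n\rho\,\|\hat u-u_0\|^2 .
\]
Hence $\hat u-u_0=O_p(n^{-1/2})$. With probability tending to one, $\hat u$ is
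therefore interior, and
$0=n^{-1/2}\nabla M(\hat u)=\nu_n(s)-\{J+o_p(1)\}\sqrt n(\hat u-u_0)$.
This gives the first expansion in (b), and (a) then gives the second.
\end{proof}

\subsection*{The score}

Since $\log q=d\log f+(1-d)t-\log(1+e^t)$ with $t=t(\bx,\phi)$, at $\phi_0$ we
have
\begin{align*}
S:=\nabla\log q&=(1-D-\pi)\nabla t+D\nabla\log f,\\
\nabla^2\log q&=(1-D-\pi)\nabla^2t-\pi(1-\pi)(\nabla t)^{\otimes2}
+D\nabla^2\log f .
\end{align*}
Here $\nabla t$ does not depend on the intercept. Given $\bX$, the variable
$1-D-\pi$ has mean zero and variance $\pi(1-\pi)$. Given $\bX$ and $D=1$, both
$\nabla\log f$ and $\nabla^2\log f+(\nabla\log f)^{\otimes2}$ have mean zero, by
C1. Therefore
\begin{equation}\label{info}
\e(S|\bX)=0,\qquad \e(S^{\otimes2})=V=-\e(\nabla^2\log q).
\end{equation}
In particular, $S$ is uncorrelated with every square-integrable function of
$\bX$. One such function is $U=\pi(\bX)-(1-\eta_0)$, which is bounded and has
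mean zero. The first coordinate of $S$ is $1-D-\pi(\bX)$, so
\begin{equation}\label{linear}
D-\eta_0=-\bfe_1^\T S-U .
\end{equation}

\section*{Appendix 4: Proof of Theorem 1}

By \eqref{info}, Lemma~\ref{classical} applies to $m=\log q$. Let $\hat\phi$
maximize $L$ on $\Phi=\{\|\phi-\phi_0\|\le2\delta\}$, and define $\hat\theta$ by
\eqref{hat}. With probability tending to one,
$\|\hat\theta-\theta_0\|\le\delta$ and
$|\logit(\hat\eta)-\logit(\eta_0)|\le\delta$. Then
$\theta-\logit(\hat\eta)\bfe_1\in\Phi$ whenever $\|\theta-\theta_0\|\le\delta$.
By Corollary~\ref{mle}, $\hat\theta$ is the unique maximizer of
$\ell(\hat\eta,\cdot)$, and so of $\ell_2$, on that ball. Put
$v=\eta_0(1-\eta_0)$.

\medskip\noindent\emph{Part (1).}
By \eqref{hat}, Lemma~\ref{classical} and the delta method,
\[
\sqrt n(\hat\theta-\theta_0)=\nu_n\{V^{-1}S+\bfe_1(D-\eta_0)/v\}+o_p(1).
\]
By \eqref{linear}, $\cov(S,D)=-V\bfe_1$. The vector in braces thus has variance
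$V^{-1}-2\bfe_1\bfe_1^\T/v+\bfe_1\bfe_1^\T/v$, and the central limit theorem
gives (1).

\medskip\noindent\emph{Part (2).}
Since $\ell_2=\ell-\ell_1$, Proposition~\ref{identity} and Corollary~\ref{mle}
give the exact decomposition
\begin{equation}\label{three}
R(\theta_0)=2\{L(\hat\phi)-L(\phi_0)\}+W(\phi_0,\eta_0)
-2\{\ell_1(\hat\eta)-\ell_1(\eta_0)\}.
\end{equation}
Lemma~\ref{classical}, applied to $\log q$ and to the Bernoulli log-likelihood,
gives
\begin{align*}
2\{L(\hat\phi)-L(\phi_0)\}&=\|\nu_n(V^{-1/2}S)\|^2+o_p(1),\\
2\{\ell_1(\hat\eta)-\ell_1(\eta_0)\}&=\{\nu_n(D-\eta_0)\}^2/v+o_p(1).
\end{align*}

The constraints in $W(\phi_0,\eta_0)$ are $\sum_iw_i=1$ and $\sum_iw_iU_i=0$.
Let $\tau^2=\var(U)$. If $\tau=0$, then $W(\phi_0,\eta_0)=0$ almost surely. If
$\tau>0$, apply Lemma~\ref{classical} to $m=\log(1+uU)$ at $u_0=0$, and set
$\tilde w_i=1/\{n(1+\hat uU_i)\}$. Stationarity gives $\sum_i\tilde w_iU_i=0$,
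and then $\sum_i\tilde w_i=\sum_i\tilde w_i(1+\hat uU_i)=1$. These weights are
optimal, because every feasible $w$ satisfies
\[
\sum_i\log(w_i/\tilde w_i)\le\sum_i(w_i/\tilde w_i-1)
=n\sum_iw_i(1+\hat uU_i)-n=0 .
\]
We thus recover Owen's expansion,
\[
W(\phi_0,\eta_0)=2\sum_i\log(1+\hat uU_i)=\{\nu_n(U/\tau)\}^2+o_p(1).
\]

Let $T$ be the vector $V^{-1/2}S$, with $U/\tau$ appended if $\tau>0$. Its
dimension $r$ is $d_\theta+1$ if $\tau>0$ and $d_\theta$ otherwise. By
\eqref{info}, $\var(T)=I_r$. By \eqref{linear}, $(D-\eta_0)/\sqrt v=a^\T T$ for
a constant vector $a$, and comparing variances gives $\|a\|=1$. Hence
\eqref{three} reads
\[
R(\theta_0)=\nu_n(T)^\T(I_r-aa^\T)\,\nu_n(T)+o_p(1).
\]
Since $\nu_n(T)\to N(0,I_r)$ and $I_r-aa^\T$ is an orthogonal projection of rank
$r-1$, the limit is $\chi^2_{r-1}$. \qed

\section*{Appendix 5: Proof of Theorem 2}

Let $k(\bx,\phi)$ be any scalar or vector function with the properties required
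of $K$ in C4. Put
\[
\psi=\int k(\bx,\phi)\,dG,\qquad
\hat\psi=\frac1n\sum_{i=1}^nk(\bx_i,\hat\phi),\qquad
B=\e\Big\{\frac{\partial k(\bX,\phi_0)}{\partial\phi^\T}\Big\}.
\]
By Taylor's formula and \eqref{lln},
$\hat\psi=n^{-1}\sum_ik(\bx_i,\phi_0)+\{B+o_p(1)\}(\hat\phi-\phi_0)$.
Lemma~\ref{classical} then gives
\begin{equation}\label{influence}
\sqrt n(\hat\psi-\psi_0)=\nu_n(\zeta)+o_p(1),\qquad
\zeta=\{k(\bX,\phi_0)-\psi_0\}+BV^{-1}S .
\end{equation}
By \eqref{info}, the two terms of $\zeta$ are uncorrelated, and
$\var(\zeta)=\var\{k(\bX,\phi_0)\}+BV^{-1}B^\T$. Take $k=K$ and apply the
central limit theorem. \qed

\section*{Appendix 6: Proof of Theorem 3}

We use the following standard criterion. Let $H$ be a linear space of mean-zero,
square-integrable functions of $Z$. For each $g\in H$, let $P_{\epsilon,g}$ be a
path in the model that passes through the true law at $\epsilon=0$. Suppose
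that, for every $g\in H$,
\begin{enumerate}
\item[(i)] the log-likelihood ratio of the sample for $P_{1/\sqrt n,\,g}$
against the true law is $\nu_n(g)-\frac12\e(g^2)+o_p(1)$;
\item[(ii)] $\psi(P_{\epsilon,g})$ has derivative $\e(\zeta g)$ at $\epsilon=0$,
where $\zeta$ is a fixed vector with coordinates in the $L_2$-closure of $H$.
\end{enumerate}
An estimator is regular if, centred at $\psi(P_{1/\sqrt n,\,g})$ and multiplied
by $\sqrt n$, it has a limit law under $P_{1/\sqrt n,\,g}$ that does not depend
on $g$. The convolution theorem \citep[Theorem~3.11.2]{vdVW1996} states that
every such limit is the convolution of $N(0,\var(\zeta))$ with another law. By
Le Cam's third lemma \citep[Example~6.7]{vdV1998}, any statistic of the form
$\nu_n(\zeta)+o_p(1)$ has limit $N(\e(\zeta g),\var(\zeta))$ under
$P_{1/\sqrt n,\,g}$. In view of (ii), an estimator with influence function
$\zeta$ is therefore regular and attains the bound.

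Take $k=(\phi^\T,1-\pi(\bx,\phi),K(\bx,\phi))^\T$ in Appendix~5. This is
allowed, since the gradient of $1-\pi(\bx,\phi)$ is the first column of
$\nabla^2\log q$ and so is dominated. By \eqref{constraint} and \eqref{hat}, we
have $\psi=(\phi^\T,\eta,\mu)^\T$ and
$\hat\psi=(\hat\phi^\T,\hat\eta,\hat\mu)^\T$.

Let $H$ consist of the functions $g=a^\T S+b(\bX)$, where
$a\in\mathbb R^{d_\theta}$ and $b$ is bounded with mean zero. The corresponding
path is
\[
\phi_\epsilon=\phi_0+\epsilon a,\qquad dG_\epsilon=(1+\epsilon b)\,dG_0 ,
\]
which lies in the model for small $\epsilon$, by Section~2.2. The closure of $H$
allows every square-integrable $b$ with mean zero. It is the whole tangent
space, since a score of the product of $q$ and $G$ is a sum of scores of the two
factors. It contains the coordinates of $\zeta$ in \eqref{influence}.

By Lemma~\ref{classical}(a) and the boundedness of $b$, the log-likelihood ratio
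in (i) is
\[
a^\T\nu_n(S)-\tfrac12a^\T Va+\nu_n(b)-\tfrac12\e(b^2)+o_p(1).
\]
Since $\e(g^2)=a^\T Va+\e(b^2)$, this proves (i). For (ii), dominated
convergence and \eqref{info} give
\[
\frac{d}{d\epsilon}\,
\e\big[k(\bX,\phi_0+\epsilon a)\{1+\epsilon b(\bX)\}\big]\Big|_{\epsilon=0}
=Ba+\e\{k(\bX,\phi_0)b(\bX)\}=\e(\zeta g).
\]
Thus $\hat\psi$ is regular and efficient.

The smooth map \eqref{shift} from $(\phi,\eta,\mu)$ to $(\theta,\eta,\mu)$
multiplies the influence function and the derivative in (ii) by the same
Jacobian. So the criterion also holds for $(\hat\theta,\hat\eta,\hat\mu)$. For
$(\hat\theta,\hat\eta)$ alone, omit $K$ from $k$; Condition C4 is then not used.
\qed

\end{document}
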